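# Synergy of simultaneous envelopes in regressions that have no envelope

Claude

*Autonomous unpublished manuscript*

**Abstract**

The theory of simultaneous envelopes assumes that a proper envelope exists, which is false for a generic regression. We determine the accuracy of the maximum likelihood estimator without this assumption. We take the data to be normal and well conditioned, with no clusters among the eigenvalues of the predictor and response covariance matrices. The numbers of predictors and responses are both of order $p$, at most a small multiple of the sample size $n$. Over regressions of rank at most $d$, the worst-case squared error at the best envelope dimensions has exact order $\min\{p^2/n,\ dp/n+(d^4/n)^{1/3}\}$, and hold-out validation attains it. When $p^3\ge dn^2$ this is the minimax rate. If only the predictors or only the responses are enveloped, the exact order is $\min\{p^2/n,\ d\sqrt{p/n}\}$. Joint reduction can therefore change the rate of convergence. For $p\ge n^{3/4}$, a corresponding gap holds for randomly oriented regressions of fixed strength with polynomially decaying singular values. The results concern global maximizers of the likelihood.

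**Key Words:** Canonical correlations; envelope model; metric entropy; minimax rate; model misspecification; reduced-rank regression.

## 1 Introduction

In the linear regression of $\mathbf Y\in\mathbb R^r$ on $\mathbf X\in\mathbb R^p$, ordinary least squares (OLS) has squared error of order $pr/n$. Two ways of lowering it are widely used. Reduced-rank regression (RRR) constrains the rank of the coefficient matrix $\boldsymbol\beta$. Envelope methods confine $\boldsymbol\beta$ to reducing subspaces of covariance matrices. They were developed for the responses by Cook, Li and Chiaromonte (2010), for the predictors by Cook, Helland and Su (2013), and for both at once by Cook and Zhang (2015).

Cook and Zhang's article raises two questions. The first is how much joint reduction adds to the two marginal reductions. They call this addition synergy and identify it as a term in the variance when the envelopes are known. The second is why the method should work when its model is false. They point out that a generic $\boldsymbol\beta$ has no proper envelope. Yet in their simulation model (R2), which has none, envelopes tuned by cross-validation clearly beat OLS. They suggest a trade-off between bias and variance as the reason.

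The subsequent theory known to us retains the envelope assumption. Cook, Forzani and Zhang (2015) combined it with a rank constraint, and Cook, Forzani and Liu (2023) studied partial least squares for simultaneous reduction. In growing dimensions, Zhu and Su (2020) treated sparse predictor envelopes. Kwon and Zou (2023) and Jacobson and Kwon (2025) found limiting risks of regularized marginal envelope estimators with some envelope parameters taken as known. Jacobson and Zou (2021) showed that estimating the subspace can consume many effective degrees of freedom. For RRR, the optimal rate $d(p+r)/n$ is well established (Bunea, She and Wegkamp, 2011; Rohde and Tsybakov, 2011).

In this article we answer both questions for the simultaneous envelope estimator itself, with both subspaces estimated. We assume normal, well-conditioned data with unclustered marginal eigenvalues, $r\asymp p$, and $p$ at most a small multiple of $n$. The worst-case squared errors over regressions of rank at most $d$ then have the following exact orders.

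| | $p^3\le d^2n$ | $d^2n\le p^3\le dn^2$ | $p^3\ge dn^2$ |
|---|---|---|---|
| OLS | $p^2/n$ | $p^2/n$ | $p^2/n$ |
| Best $\mathbf X$- or $\mathbf Y$-envelope | $p^2/n$ | $d\sqrt{p/n}$ | $d\sqrt{p/n}$ |
| Best simultaneous envelope | $p^2/n$ | $(d^4/n)^{1/3}$ | $dp/n$ |

In the last column the simultaneous estimator is minimax rate optimal even if no proper envelope exists. Its error per unit of rank has the order of the square of that of either marginal estimator.

Section 2 reviews the estimator. Section 3 gives an upper bound that needs neither an envelope nor low rank. Section 4 gives matching lower bounds. Section 5 treats the choice of dimensions, and Section 6 discusses limitations. Proofs are in the Supplement that follows the references.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\sigma_k(\cdot)$ for the $k$-th largest singular value. The orthogonal projection onto a subspace $\mathbf A$, or onto the span of a matrix $\mathbf A$, is $\mathbf P_{\mathbf A}$, and $\mathbf Q_{\mathbf A}=\mathbf I-\mathbf P_{\mathbf A}$. Unless stated otherwise, positive constants $c,C$ depend only on the number $K$ of Section 3.1. They may change from line to line.

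## 2 Simultaneous envelopes

### 2.1 Definition

Let $\mathbf C=(\mathbf X^T,\mathbf Y^T)^T\sim N(0,\boldsymbol\Sigma_{\mathbf C})$ and $\boldsymbol\beta=\boldsymbol\Sigma_{\mathbf X}^{-1}\boldsymbol\Sigma_{\mathbf{XY}}$. Sample covariance matrices from $n$ independent observations are denoted by $\mathbf S$ with the same subscripts. An unknown mean only replaces $n$ by $n-1$.

A subspace reduces a symmetric matrix if it is spanned by eigenvectors of that matrix. The $\mathbf X$-envelope is the smallest reducing subspace of $\boldsymbol\Sigma_{\mathbf X}$ containing $\operatorname{span}(\boldsymbol\beta)$. The $\mathbf Y$-envelope is the smallest reducing subspace of $\boldsymbol\Sigma_{\mathbf Y}$ containing $\operatorname{span}(\boldsymbol\beta^T)$. We allow them to be $\mathbb R^p$ and $\mathbb R^r$.

### 2.2 The estimation criterion

For working dimensions $d_X,d_Y\ge1$, the estimator of Cook and Zhang (2015) minimizes

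$$
F(\mathbf L,\mathbf R)=\log|(\mathbf L\oplus\mathbf R)^T\mathbf S_{\mathbf C}(\mathbf L\oplus\mathbf R)|+\log|\mathbf L^T\mathbf S_{\mathbf X}^{-1}\mathbf L|+\log|\mathbf R^T\mathbf S_{\mathbf Y}^{-1}\mathbf R|
$$

over semi-orthogonal $\mathbf L\in\mathbb R^{p\times d_X}$ and $\mathbf R\in\mathbb R^{r\times d_Y}$, where $\oplus$ forms a block diagonal matrix. For any measurable choice of global minimizer, put

$$
\widehat{\boldsymbol\beta}=\mathbf L(\mathbf L^T\mathbf S_{\mathbf X}\mathbf L)^{-1}\mathbf L^T\mathbf S_{\mathbf{XY}}\mathbf P_{\mathbf R},\qquad e(d_X,d_Y)=\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|_F^2. \tag{2.1}
$$

Taking $d_Y=r$ gives the predictor envelope estimator, and taking $d_X=p$ gives the response envelope estimator. The smallest errors available to the three methods are

$$
e_S=\min_{d_X,d_Y}e(d_X,d_Y),\qquad e_X=\min_{d_X}e(d_X,r),\qquad e_Y=\min_{d_Y}e(p,d_Y).
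$$

## 3 Potential gain without an envelope

### 3.1 Conditions

Let $\rho_1\ge\rho_2\ge\cdots$ be the population canonical correlations. Fix $K\ge2$. We assume the following throughout.

- **(C1)** $p/K\le r\le Kp$ and $C_0\le p\le n/C_0$, where $C_0$ is a sufficiently large constant.
- **(C2)** The eigenvalues of $\boldsymbol\Sigma_{\mathbf X}$ and $\boldsymbol\Sigma_{\mathbf Y}$ lie in $[1/K,K]$, and $\rho_1\le1-1/K$.
- **(C3)** For every $h>0$, each of $\boldsymbol\Sigma_{\mathbf X}$ and $\boldsymbol\Sigma_{\mathbf Y}$ has at most $K(1+ph)$ eigenvalues in any interval of length $h$.

Under (C2), the loss in (2.1) is equivalent to excess prediction error. Condition (C3) holds, for example, when the eigenvalues are quantiles of a bounded density. It does not require individual eigenvectors to be estimable.

For an integer $1\le d<\min(p,r)$, define $T_d=\sum_{k>d}\rho_k^2$ and

$$
R_S(d)=\min\Big\{\frac{p^2}{n},\ \frac{dp}{n}+\Big(\frac{d^4}{n}\Big)^{1/3}\Big\},\qquad
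R_M(d)=\min\Big\{\frac{p^2}{n},\ d\sqrt{\frac pn}\Big\}.
$$

Also let $h_0=\max\{p/n,\ n^{-1/3},\ 1/p\}$.

### 3.2 An error bound

**Theorem 1.** *Assume (C1)–(C3) and fix $d$. With probability at least $1-Ce^{-cp}$, for all $d\le d_X\le p$ and $d\le d_Y\le r$,*

$$
e(d_X,d_Y)\le C\Big\{T_d+\frac{dp}{n}+b+\min(v_1,v_2)\Big\},
$$

*where*

$$
b=\frac{d^2}{d_X}1_{\{d_X<p\}}+\frac{d^2}{d_Y}1_{\{d_Y<r\}},\qquad
v_1=\frac{p\min(d_X,d_Y)}{n},\qquad
v_2=\frac{d_Xd_Y+(d_X+d_Y)ph_0}{n}.
$$

The term $b$ is the price of imposing an envelope that need not exist. The term $v_1$ is the variance expected from an unrestricted search for subspaces. The main content of the theorem is that $v_1$ can be replaced by $v_2$.

To see why, take $d_X=d_Y=u$. The likelihood favors subspaces that nearly reduce the marginal sample covariance matrices. At a cost of order $d^2/u$, such a subspace can contain any $d$ given directions. However, when $d/u\ge h_0$, the subspaces available at that cost form a set with metric entropy of order at most $dp$, compared with $up$ for a Grassmann manifold with $u\ll p$. Searching among them is no more expensive than fitting a matrix of rank $d$. What remains is a $u\times u$ coordinate matrix. A marginal envelope must instead estimate one of size $u\times r$ or $p\times u$.

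**Corollary 1.** *Assume (C1)–(C3) and fix $d$. With probability at least $1-Ce^{-cp}$,*

$$
e_S\le C\{T_d+R_S(d)\},\qquad \max(e_X,e_Y)\le C\{T_d+R_M(d)\}.
$$

## 4 Synergy

### 4.1 Exact rates

Fix $\boldsymbol\Sigma_{\mathbf X}$ and $\boldsymbol\Sigma_{\mathbf Y}$ as in (C2) and (C3), and numbers $1/(2K)\ge a_1\ge a_2\ge\cdots\ge0$. We call the regression *randomly oriented* if

$$
\boldsymbol\beta=\sum_{k\le\min(p,r)}a_k\mathbf b_k\mathbf c_k^T,\qquad \boldsymbol\Sigma_{\mathbf{XY}}=\boldsymbol\Sigma_{\mathbf X}\boldsymbol\beta,
$$

where the $\mathbf b_k$ and $\mathbf c_k$ are columns of independent Haar orthogonal matrices. Then $\rho_k\le Ka_k$, so (C2) holds. If $a_1>0$ and the marginal eigenvalues are simple, both envelopes are almost surely the whole space. Probabilities now refer to the orientation and the data jointly.

**Theorem 2.** *Assume (C1)–(C3). Consider a randomly oriented regression with $a_1=\cdots=a_d>0$ and $a_k=0$ for $k>d$, and let $s=\|\boldsymbol\beta\|_F^2$. There is $c>0$ such that each conclusion below holds with probability at least $3/4$.*

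1. *If $s\le cR_M(d)$, then $\min(e_X,e_Y)\ge s/4$.*
2. *If $s\le cR_S(d)$, then $e_S\ge s/4$.*
3. *If $s\le c\,dp/n$, then any given estimator has squared error at least $s/4$.*

Take $s$ at the stated thresholds and apply Corollary 1 with $T_d=0$. Among regressions of rank at most $d$, the largest median of $e_S$ has exact order $R_S(d)$. The largest medians of $e_X$ and $e_Y$ have exact order $R_M(d)$. This is true for each fixed admissible pair of marginal covariance matrices. The lower bounds hold even if the dimensions are chosen with knowledge of $\boldsymbol\beta$.

Part 3 is the usual low-rank lower bound, proved here for our class. It shows that the simultaneous estimator is minimax rate optimal when $p^3\ge dn^2$. The marginal rate exceeds $dp/n$ by the factor $\min(p/d,\sqrt{n/p})$.

### 4.2 Regressions of fixed strength

The signals in Theorem 2 weaken as $p/n$ decreases. The next result shows a gap for a sequence of singular values that does not change with $n$.

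**Theorem 3.** *Assume (C1)–(C3). Consider a randomly oriented regression with $a_k=k^{-\alpha}/(2K)$, where $\alpha>1/2$, and let $\gamma=1-1/(2\alpha)$. There are constants depending only on $K$ and $\alpha$ such that, if $n^{3/4}\le p\le cn$, then with probability at least $2/3$,*

$$
e_S\le C(p/n)^{\gamma},\qquad c(p/n)^{\gamma/2}\le e_X,\ e_Y\le C(p/n)^{\gamma/2}.
$$

Thus the simultaneous error is at most a constant times the square of the better marginal error.

## 5 Selecting the dimensions

### 5.1 Validation

**Proposition 1.** *Assume (C1)–(C3). From a fixed set of pairs $(d_X,d_Y)$, select the one with the smallest squared prediction error on an independent sample of size $n$. With probability at least $1-Ce^{-cp}$, its error is at most $C\{\min e(d_X,d_Y)+p/n\}$, where the minimum is over that set.*

The upper bounds of Corollary 1 and Theorem 3 are therefore attained without knowledge of $d$ or $\alpha$.

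### 5.2 BIC

The Bayesian information criterion (BIC) minimizes $n\min F+d_Xd_Y\log n$. It can report small proper envelopes when there are none.

**Proposition 2.** *Consider the regression of Theorem 2 with $d$ and $a_1$ fixed. Let $n\to\infty$ with $n^{1/3}\le p\le n^{1/2}$, and put $u_n=(n/\log n)^{1/3}$. For the dimensions selected by BIC, the ratios $\widehat d_X/u_n$ and $\widehat d_Y/u_n$ and their reciprocals are bounded in probability. Moreover, $e(\widehat d_X,\widehat d_Y)=O_p(1/u_n)$.*

## 6 Discussion

Under (C1)–(C3), the envelope likelihood acts as a regularizer whether or not an envelope exists. It reaches the minimax rate for $p^3\ge dn^2$, and when $d\ll p\ll n$ it can do so only by reducing both sides. The working dimensions are then tuning parameters, and small selected dimensions are not by themselves evidence of a proper envelope.

We do not claim an improvement over RRR on low-rank classes, where RRR is already rate optimal. Our theorems concern global minimizers of $F$ and do not cover the one-dimensional or alternating algorithms. Clustered spectra, very unequal $p$ and $r$, and non-normal data are not treated.

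# Supplement: Proofs and Technical Details

We drop boldface and write $x=d_X$, $y=d_Y$. The data matrices are $\mathbb X\in\mathbb R^{n\times p}$ and $\mathbb Y\in\mathbb R^{n\times r}$. We use the following standard facts (Vershynin, 2018; Meckes, 2019, Theorem 5.17).

- **(F1)** A 1-Lipschitz function of a standard normal vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
- **(F2)** A function of a Haar matrix in $SO(m)$, $m\ge3$, that is 1-Lipschitz for $\|\cdot\|_F$ exceeds its mean by $t$ with probability at most $e^{-cmt^2}$.
- **(F3)** A standard normal $p\times r$ matrix has expected norm at most $\sqrt p+\sqrt r$. Under (C1), $\Sigma_C/2\preceq S_C\preceq2\Sigma_C$ with probability at least $1-2e^{-cn}$.
- **(F4)** For $0<\epsilon\le1$, the rank-$t$ projections on $\mathbb R^m$ have an $\epsilon$-net in $\|\cdot\|$ of size at most $(C/\epsilon)^{tm}$. This is the volume bound applied to their $m\times t$ bases.

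## A Preliminaries

### A.1 Sample eigenvalues

Let $\widehat\rho=S_X^{-1/2}S_{XY}S_Y^{-1/2}$. Let $\mathcal A$ be the event on which:

- the eigenvalues of $S_X$ and $S_Y$ lie in $[1/(2K),2K]$;
- each of these matrices has at most $Cph_0$ eigenvalues in every interval of length $h_0$;
- $\|\widehat\rho\|\le1-1/(4K)$.

**Lemma 1.** $\Pr(\mathcal A)\ge1-Ce^{-cp}$.

*Proof.* The first and third properties follow from (F3), which gives $S_C\succeq(S_X\oplus S_Y)/(4K)$. For the second we use the resolvent method, as in Silverstein and Bai (1995). We treat $S_X$; the argument for $S_Y$ is the same.

Take $\Sigma_X=\operatorname{diag}(\lambda_i)$, so the columns of $\mathbb X$ are $\sqrt{\lambda_i}\,\xi_i$ with independent standard normal vectors $\xi_i$. Let $z=t+\mathrm ih_0$ with $t\in[1/(2K),2K]$. Define $H=-z(\mathbb X\mathbb X^T/n-z)^{-1}$, and define $H_i$ likewise with column $i$ removed. The Schur complement formula gives

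$$
[(S_X-z)^{-1}]_{ii}=\frac1{\lambda_i\omega_i-z},\qquad \omega_i=\frac{\xi_i^TH_i\xi_i}{n}.
$$

Put $\omega=\mathrm E\operatorname{tr}H/n$. Both $\omega_i$ and $\omega$ have nonpositive imaginary part.

At most $p$ eigenvalues of $H_i$ differ from one, and they have modulus at most $C/h_0$. The rank-one resolvent inequality gives $|\operatorname{tr}H-\operatorname{tr}H_i|\le C/h_0$. Hence $\operatorname{var}(\operatorname{tr}H)\le Cp/h_0^2$ by the Efron–Stein inequality. Since $\operatorname{var}(\omega_i\mid H_i)=2\|H_i\|_F^2/n^2$,

$$
\mathrm E|\omega_i-\omega|^2\le C\Big(\frac1n+\frac{p}{n^2h_0^2}\Big)\le Ch_0^2.
$$

The last step uses $h_0^3\ge1/n$ and $h_0\ge p/n$.

The function $\operatorname{Im}(1/\zeta)$ is positive and harmonic in the lower half-plane. By Harnack's inequality, its values at two points $\zeta,\zeta'$ with imaginary parts at most $-h_0$ have ratio at most $2+|\zeta-\zeta'|^2/h_0^2$. Therefore

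$$
\mathrm E\operatorname{Im}\operatorname{tr}(S_X-z)^{-1}\le C\sum_i\operatorname{Im}\frac1{\lambda_i\omega-z}.
$$

The sum is at most $Cp$. If $|\operatorname{Re}\omega|\le1/(4K^2)$, every term is at most $4K$. Otherwise let $\eta=h_0+|\operatorname{Im}\omega|$. All the denominators have imaginary part comparable to $-\eta$. By (C3), at most $Cp\eta$ of their real parts lie in any interval of length $\eta$. The sum is then at most $C\sum_{k\in\mathbb Z}p/(1+k^2)$.

Let $s_j$ be the singular values of $\mathbb X/\sqrt n$, and put $f=(\sum_jh_0^2/|s_j^2-z|^2)^{1/2}$. We have shown that $\mathrm Ef^2\le Cph_0$. The map $s\mapsto h_0/|s^2-z|$ is $C/h_0$-Lipschitz, and the vector of singular values is 1-Lipschitz for $\|\cdot\|_F$. So $f$ is $C/(h_0\sqrt n)$-Lipschitz in the $\xi_i$. By (F1), $f^2\le Cph_0$ except with probability $e^{-cpnh_0^3}\le e^{-cp}$.

The number of eigenvalues in $[t-h_0,t+h_0]$ is at most $2f^2$. A union bound over a grid of at most $Cp$ values of $t$ finishes the proof. □

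### A.2 The objective function

Deterministic inequalities below are stated on $\mathcal A$. For $S=S_X$ or $S_Y$, define

$$
J_S(L)=\log|L^TSL|+\log|L^TS^{-1}L|.
$$

If $(L,L_0)$ is orthogonal, then $J_S(L)=-\sum_i\log(1-\gamma_i^2)$, where the $\gamma_i$ are the singular values of $(L_0^TSL_0)^{-1/2}L_0^TSL(L^TSL)^{-1/2}$. Choose an orthonormal basis $w_i$ of $\operatorname{span}(L)$ that diagonalizes $P_LSP_L$, and put $\theta_i=w_i^TSw_i$. Then

$$
\sum_i\|(S-\theta_i)w_i\|^2=\|Q_LSP_L\|_F^2\le CJ_S(L). \tag{A.1}
$$

Let $\widetilde P$ and $\widetilde R$ project onto the spans of $S_X^{1/2}L$ and $S_Y^{1/2}R$, and put $M=\widetilde P\widehat\rho\widetilde R$. The singular values of $M$ are the sample canonical correlations of $L^TX$ and $R^TY$. They are within constant factors of those of $L^TS_{XY}R$, and of those of the matrix $\widehat\beta$ defined by (2.1). With $\psi(t)=-\log(1-t^2)$ and $J=J_{S_X}(L)+J_{S_Y}(R)$, we have $F=J-\sum_k\psi(\sigma_k(M))$.

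For an integer $d\ge0$, put

$$
I_d=\sum_{k\le d}\psi(\sigma_k(\widehat\rho)),\qquad
\Delta=I_d-\sum_{k\le d}\psi(\sigma_k(M)),\qquad
g=\sum_{k>d}\sigma_k^2(M).
$$

Since $\sigma_k(M)\le\sigma_k(\widehat\rho)\le1-c$, we have $\Delta\ge\sum_{k\le d}\{\sigma_k^2(\widehat\rho)-\sigma_k^2(M)\}\ge0$ and

$$
J+\Delta-Cg\le F+I_d\le J+\Delta-g. \tag{A.2}
$$

If the spans of $L$ and $R$ contain the first $d$ pairs of sample canonical directions, then $\Delta=0$.

Finally, write $\widehat\rho=\rho_*+E$ with $\rho_*=S_X^{1/2}\beta S_Y^{-1/2}$. Then $E=n^{-1/2}Z\Sigma_{Y|X}^{1/2}S_Y^{-1/2}$ for a standard normal $p\times r$ matrix $Z$. Let $\nu_k^2=\sum_{i\le k}\sigma_i^2(E)$. The norm $(\sum_{i\le k}\sigma_i^2(Z))^{1/2}$ is 1-Lipschitz with mean at most $C\sqrt{kp}$. Thus, for $\tau\ge p$, outside an event of probability $Ce^{-\tau}$,

$$
\nu_k^2\le C(kp+\tau)/n\quad\text{for all }k. \tag{A.3}
$$

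### A.3 Comparison subspaces

The next lemma is the classical spectral partition from the proof of the Weyl–von Neumann theorem (Kato, 1966, Chapter X).

**Lemma 2.** *Let $S=S_X$ or $S_Y$. Take a subspace $\mathcal B$ of dimension $d\ge1$, any $m$ eigenvectors of $S$, and $x\ge d+m$ not exceeding the order of $S$. Some $x$-dimensional subspace contains them all and has $J_S\le Cxd^2/(x-m)^2$. For $d=0$ one can take $J_S=0$.*

*Proof.* Divide $[1/(2K),2K]$ into $k=\lfloor(x-m)/d\rfloor$ equal cells with spectral projections $\Pi_j$. The spaces $\Pi_j\mathcal B$ and the given eigenvectors span at most $x$ dimensions. Add vectors within cells to reach dimension $x$.

The resulting subspace has an orthonormal basis each of whose members $w$ lies in one cell. Let $\lambda,\lambda'$ be independent draws from the spectral measure of $w$. Then

$$
(w^TSw)(w^TS^{-1}w)=1+\mathrm E\frac{(\lambda-\lambda')^2}{2\lambda\lambda'}\le1+\frac C{k^2}.
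$$

Hadamard's inequality gives $J_S\le Cx/k^2$. For $d=0$, use eigenvectors only. □

## B Nearly reducing subspaces

### B.1 An entropy bound

**Lemma 3.** *Let $S=S_X$ or $S_Y$, $h_0\le h\le C$, $x\ge1$ and $j\ge0$. There is a family $\mathcal G_j$ of subspaces of dimension at most $Cx$, depending only on $S,h,x,j$, with*

$$
\log|\mathcal G_j|\le C\{(j+1)2^jxph+p\}
$$

*and the following property. If $L$ has $x$ columns and $\|Q_LSP_L\|_F^2\le xh^2$, then $\|Q_GP_L\|\le C2^{-j}$ for some $G\in\mathcal G_j$.*

*Proof.* Let $W=(w_1,\dots,w_x)$ be the basis in (A.1). At level $k\ge0$, use the cells $[l2^kh,(l+1)2^kh)$, $l\in\mathbb Z$. Their spectral projections $\Pi_l$ have rank at most $C2^kph$. Let $\Lambda_l$ be the diagonal projection that selects the indices $i$ with $\theta_i$ in cell $l$.

For a matrix $A$ of the same size as $W$, and $a\in\{-1,0,1\}$, put $A^{(a)}=\sum_l\Pi_{l+a}A\Lambda_l$. These blocks have mutually orthogonal row spaces and mutually orthogonal column spaces. So the nonzero singular values of $A^{(a)}$ are those of its blocks, and $\|A^{(a)}\|\le\|A\|$.

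Let $W_k=\sum_aW^{(a)}$, formed at level $k$. Its $i$-th column is the part of $w_i$ in the three cells around $\theta_i$. These windows increase with $k$, and each contains all points at distance less than $2^kh$ from $\theta_i$. Hence

$$
\|W_k\|\le3,\qquad \|W-W_k\|_F^2\le x4^{-k}.
$$

Moreover $W_k=W$ once $2^kh>2K$.

Put $D_j=W_j$ and $D_k=W_k-W_{k-1}$ for $k>j$, stopping at the first $k\ge j$ with $2^kh>2K$. Then $W=\sum_{k,a}D_k^{(a)}$, where $D_k^{(a)}$ is formed at level $k$. We have $\|D_k\|\le6$, and $\|D_k\|_F^2\le x4^{1-k}$ for $k>j$.

Set $\epsilon_k=2^{-j-(k-j)/4}$. The number of singular values of $D_k^{(a)}$ above $\epsilon_k$ is at most

$$
t_k=4x\,2^{-3(k-j)/2}.
$$

For $k>j$ this follows from the Frobenius bound. For $k=j$ it holds because there are only $x$ columns.

In each block, take the span of the corresponding left singular vectors. Replace it by a member of a fixed $\epsilon_k$-net of subspaces of that cell with the same dimension. Let $G_{k,a}$ be the orthogonal sum of the replacements. Block by block,

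$$
\|Q_{G_{k,a}}D_k^{(a)}\|\le\epsilon_k+6\epsilon_k.
$$

The space $G=\sum_{k,a}G_{k,a}$ has dimension at most $3\sum_kt_k\le Cx$. It satisfies $\|Q_GW\|\le21\sum_k\epsilon_k\le C2^{-j}$.

It remains to count the possible spaces $G$. At level $k$, the spectrum meets $m_k\le1+C/(2^kh)$ cells. There are at most $2^{t_k+m_k}$ ways to assign dimensions to them. By (F4), each assignment allows at most $(C/\epsilon_k)^{Ct_k2^kph}$ choices of net points. Since $\sum_km_k\le C/h\le Cp$ and $ph\ge1$,

$$
\log|\mathcal G_j|\le Cp+C\sum_{k\ge j}x\,2^{-3(k-j)/2}\,2^kph\,(k+1)\le C\{p+(j+1)2^jxph\}.\qquad\square
$$

### B.2 The amount of noise that can be fitted

**Lemma 4.** *Suppose $\operatorname{rank}\beta\le d$ and $\tau\ge p$. Outside an event of probability $Ce^{-\tau}$, on $\mathcal A$ every pair $(L,R)$ of every dimension satisfies*

$$
g\le C(V+\sqrt{VJ}),\qquad V=\frac{dp+\tau+xy+(x+y)ph_0}{n}.
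$$

*Proof.* We first separate the cross-covariance noise from $S_X$ and $S_Y$. Let the columns of $\Gamma\in\mathbb R^{n\times(n-2d)}$ be an orthonormal basis for the orthogonal complement of the observed scores on the first $d$ pairs of population canonical variates. Let $O$ be an independent Haar matrix in $SO(n-2d)$. Replace $\mathbb Y$ by

$$
(I-\Gamma\Gamma^T+\Gamma O\Gamma^T)\mathbb Y.
$$

This orthogonal transformation fixes $S_Y$ and the first $d$ response scores. The remaining response scores form a standard normal matrix independent of $\mathbb X$ and of those scores. So the joint law of the data is unchanged, and we may work with the transformed data. Their cross-covariance matrix is a matrix of rank at most $2d$ plus

$$
N=\mathbb X^T\Gamma O\Gamma^T\mathbb Y/n.
$$

By Weyl's inequality, $\sigma_{d+k}(M)\le\sigma_k(E)$. Splitting the sum defining $g$ at $2d$ gives

$$
g\le\nu_d^2+C\|P_LNP_R\|_F^2. \tag{B.1}
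$$

Condition on everything except $O$, and suppose that $S_X$ and $S_Y$ have the properties required by $\mathcal A$. For fixed subspaces $H,H'$, the function $\|P_HNP_{H'}\|_F$ is $C$-Lipschitz in $O$. Its second moment is

$$
\frac{\|P_H\mathbb X^T\Gamma\|_F^2\,\|\Gamma^T\mathbb YP_{H'}\|_F^2}{n^2(n-2d)}\le\frac{C\dim H\dim H'}{n}.
$$

By (F2), except with probability $e^{-t}$,

$$
n\|P_HNP_{H'}\|_F^2\le C(\dim H\dim H'+t). \tag{B.2}
$$

Let $h,h'$ range over the numbers $2^ih_0\le4K$, $i\ge0$. Let $\mathcal G_j$ and $\mathcal G'_l$ be the families of Lemma 3 for $(S_X,h,x)$ and $(S_Y,h',y)$. Let $\mathcal G_{-1}$ and $\mathcal G'_{-1}$ contain only the zero subspace. Apply (B.2) to all sums $H=G_j+G_{j-1}$ and $H'=G'_l+G'_{l-1}$ of members of consecutive families. A union bound gives, except with probability $Ce^{-\tau}$,

$$
n\|P_HNP_{H'}\|_F^2\le C\{xy+\tau+(j+1)2^jxph+(l+1)2^lyph'\} \tag{B.3}
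$$

for all $x,y,h,h',j,l,H,H'$. Here $\tau\ge p$ absorbs the choices of $x,y,h,h'$, and the last two terms make the probabilities summable over $j,l$.

Given $L$, choose the smallest $h$ with $\|Q_LS_XP_L\|_F^2\le xh^2$. By (A.1), $h\le h_0+C\sqrt{J/x}$. With $G_j$ supplied by Lemma 3,

$$
P_L=\sum_{j\ge0}(P_{G_j}-P_{G_{j-1}})P_L.
$$

The $j$-th term has norm at most $C2^{-j}$ and range in $G_j+G_{j-1}$. Expand $P_R$ in the same way and use (B.3). Since $\sum_j2^{-j/2}\sqrt{j+1}<\infty$, the triangle inequality gives

$$
n\|P_LNP_R\|_F^2\le C(xy+\tau+xph+yph')\le C\{nV+p\sqrt{(x+y)J}\}.
$$

Finally, $(p/n)^2(x+y)\le V$ because $p/n\le h_0$. Combining this with (B.1) and (A.3) proves the lemma. □

## C Proofs for Theorem 1 and Corollary 1

### C.1 Coefficient matrices of rank at most $d$

Fix $\tau\ge p$. Work on $\mathcal A$ and on the events of (A.3) and Lemma 4. We first bound the error for an arbitrary pair $(L,R)$.

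Let $M_d$ be the rank-$d$ singular value truncation of $M$. It equals $\widehat\rho$ multiplied on each side by an orthogonal projection. Hence

$$
\|\widehat\rho-M_d\|_F^2=\|\widehat\rho\|_F^2-\|M_d\|_F^2\le\sum_{k>d}\sigma_k^2(\widehat\rho)+\Delta\le\|\widehat\rho-\rho_*\|_F^2+\Delta.
$$

Expanding the left side around $\rho_*$ gives

$$
\|M_d-\rho_*\|_F^2\le2\nu_{2d}\|M_d-\rho_*\|_F+\Delta.
$$

Thus $\|M-\rho_*\|_F^2\le C(\nu_{2d}^2+\Delta+g)$. Next, (2.1) gives

$$
S_X^{1/2}(\widehat\beta-\beta)=(M-\rho_*)S_Y^{1/2}-MS_Y^{1/2}Q_R.
$$

By (A.1), the last term has Frobenius norm at most $\|(R^TS_YR)^{-1/2}R^TS_YQ_R\|_F\le C\sqrt J$. Therefore

$$
\|\widehat\beta-\beta\|_F^2\le C(\nu_{2d}^2+J+\Delta+g). \tag{C.1}
$$

Now let $(L,R)$ minimize $F$. Apply Lemma 2 with $m=0$ to the first $d$ sample canonical directions on each side. The full space has $J_S=0$, so we obtain a competitor with $F+I_d\le Cb$. By (A.2), the minimizer satisfies

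$$
J+\Delta\le C(b+g).
$$

Substituting this in Lemma 4 gives $g\le C(V+b)$. Also $\operatorname{rank}M\le\min(x,y)$, so $g\le\nu_{\min(x,y)}^2\le C(v_1+\tau/n)$. With (C.1), we obtain

$$
\|\widehat\beta-\beta\|_F^2\le C\{(dp+\tau)/n+b+\min(v_1,v_2)\} \tag{C.2}
$$

for all $x,y\ge d$. The probability that $\mathcal A$ holds and (C.2) fails is at most $Ce^{-\tau}$.

### C.2 General coefficient matrices

Set the population canonical correlations after the $d$-th to zero, keeping the marginal covariance matrices and canonical directions. Denote the resulting covariance matrix, coefficient matrix and sampling law by $\Sigma'_C$, $\beta'$ and $\Pr'$. Conditions (C1)–(C3) still hold, and

$$
\|\beta-\beta'\|_F^2+\|\Sigma_C-\Sigma_C'\|_F^2\le CT_d.
$$

The eigenvalues $\mu_i$ of $\Sigma_C'^{-1}\Sigma_C$ lie in $[c,C]$ and satisfy $\sum_i(\mu_i-1)^2\le CT_d$. For a small constant $\kappa>0$, Gaussian integration gives

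$$
\mathrm E'\Big(\frac{d\Pr}{d\Pr'}\Big)^{1+\kappa}=\prod_i\big[\mu_i^{\kappa}\{1-\kappa(\mu_i-1)\}\big]^{-n/2}\le e^{CnT_d}.
$$

The inequality holds because the terms linear in $\mu_i-1$ cancel in the logarithm.

Let $\mathcal E$ be the event that $\mathcal A$ holds and (C.2), with $\beta'$ in place of $\beta$, fails. Hölder's inequality gives

$$
\Pr(\mathcal E)\le e^{CnT_d}(Ce^{-\tau})^{\kappa/(1+\kappa)}.
$$

Take $\tau=p+C'nT_d$ with $C'$ large. Then $\Pr(\mathcal E)\le Ce^{-cp}$, and Lemma 1 completes the proof of Theorem 1. □

### C.3 Choice of dimensions

Taking $(x,y)=(p,r)$ in Theorem 1 gives the bound $C(T_d+p^2/n)$ for all three methods.

For the simultaneous estimator, let $h=\max\{p/n,(d/n)^{1/3}\}$ and $u=\lceil d/h\rceil$. If $u\le\min(p,r)$, then $h\ge h_0$. With $x=y=u$, each of $dp/n$, $b$ and $v_2$ is at most $Cdh$. If $u>\min(p,r)$, then $p^2/n\le Cd^2/(nh^2)\le Cdh$. This proves the bound involving $R_S$.

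For a marginal estimator, let $u=\lceil d\sqrt{n/p}\rceil$. If $u\le\min(p,r)$, use $u$ on the reduced side, which gives $b+v_1\le Cd\sqrt{p/n}$. Otherwise $p^2/n\le Cd\sqrt{p/n}$. This proves Corollary 1. □

## D Proofs for Theorems 2 and 3

### D.1 Capturing random directions

Let $B=(b_1,\dots,b_d)$. The marginal law of $X$ does not depend on the orientation, so $B$ is independent of $S_X$. Likewise, $(c_1,\dots,c_d)$ is independent of $S_Y$.

**Lemma 5.** *Let $\max(h_0,d/p)\le h\le1$ and $\epsilon>0$. Outside an event of probability $\epsilon$, on $\mathcal A$ every $L$, with any number $x$ of columns, satisfies*

$$
\|P_LB\|_F^2\le C_\epsilon\{xh+\sqrt{xJ_{S_X}(L)}\}+d/4.
$$

*The analogous statement holds for the responses.*

*Proof.* Condition on an $S_X$ with the properties required by $\mathcal A$. Cover its spectrum by at most $C/h$ consecutive cells of length $h$. Their projections $\Pi_l$ have rank at most $Cph$.

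For fixed unit vectors $v,v'$, the variable $v^TBv'$ is a coordinate of a uniform point on the sphere, with tails at most $2e^{-cpt^2}$. A union bound over $1/4$-nets of the unit spheres of $\operatorname{span}(\Pi_l)$ and $\mathbb R^d$ gives

$$
\mathrm E\|\Pi_lB\|^4\le C\{(ph+d)/p\}^2\le Ch^2.
$$

Call a cell heavy if $\|\Pi_lB\|^2>Ah$. Write $B=B'+B''$, where $B''$ is the part in heavy cells. Then

$$
\mathrm E\|B''\|_F^2\le\sum_l\frac{d\,\mathrm E\|\Pi_lB\|^4}{Ah}\le\frac{Cd}{A}.
$$

For $A=C/\epsilon$, Markov's inequality gives $\|B''\|_F^2\le d/8$ except with probability $\epsilon$.

Use the basis in (A.1), and let $\theta_i$ lie in cell $l_i$. For $\eta\ge h$, the Cauchy–Schwarz inequality with weights $1+(l-l_i)^2h^2/\eta^2$ gives

$$
\|B'^Tw_i\|^2\le Ah\Big(\sum_l\|\Pi_lw_i\|\Big)^2\le CA\eta\Big(1+\frac{\|(S_X-\theta_i)w_i\|^2}{\eta^2}\Big).
$$

Sum over $i$ and take $\eta=h+\sqrt{J_{S_X}(L)/x}$. The lemma follows from $\|P_LB\|_F^2\le2\|P_LB'\|_F^2+d/4$. □

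### D.2 Necessary conditions for accurate estimation

**Lemma 6.** *There is $c_1\in(0,1/4]$ with the following property. In a randomly oriented regression, let $d_0$ be an integer with $0\le d_0\le c_1d$. Suppose $s=\sum_{k>d_0}a_k^2\le c_1p^2/n$, and let $\max(h_0,d/p)\le h\le1$. With probability at least $3/4$, every $(x,y)$ with $e(x,y)<da_d^2/4$ satisfies*

$$
\frac{xy}{n}\le C\Big(\frac{d_0^2}{u}+s\Big),\qquad d\le C\Big(uh+\frac sh+d_0\Big),\qquad u=\min(x,y). \tag{D.1}
$$

*Proof.* Work on $\mathcal A$, on (A.3) with $\tau=p$, and on the events of Lemma 5 for both sides with $\epsilon=1/20$. Assume also that $\|Z\|_F^2\ge pr/2$. For large $C_0$, these events together have probability at least $3/4$. Define $I_{d_0}$, $\Delta$ and $g$ as in Section A.2, with $d_0$ in place of $d$.

Suppose $e(x,y)<da_d^2/4$. Since

$$
e(x,y)\ge\|Q_L\beta\|_F^2\ge a_d^2(d-\|P_LB\|_F^2), \tag{D.2}
$$

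we have $\|P_LB\|_F^2>3d/4$, and likewise for the responses. In particular $u\ge2d_0$.

Also $e(x,y)\le s$, and $\beta$ is within $\sqrt s$ of a matrix of rank at most $d_0$. The singular values of $M$ and $\widehat\beta$ are comparable, so $g\le Cs$.

We next construct a competitor. Let $\widetilde\rho$ be the rank-$d_0$ truncation of $\widehat\rho$. For small $c_1$,

$$
\|\widehat\rho-\widetilde\rho\|_F\ge(\|E\|_F^2-\nu_{2d_0}^2)^{1/2}-C\sqrt s\ge cp/\sqrt n.
$$

Write $\widehat\rho-\widetilde\rho$ in eigenbases of $S_X$ and $S_Y$. By averaging, some $\lceil x/2\rceil\times\lceil y/2\rceil$ submatrix has squared Frobenius norm at least $cxy/n$.

By Lemma 2, there are subspaces of dimensions $x,y$ that contain the corresponding eigenvectors and the first $d_0$ pairs of sample canonical directions, with $J\le Cd_0^2/u$. For this competitor, $\Delta=0$ and $g=\|\widetilde P(\widehat\rho-\widetilde\rho)\widetilde R\|_F^2\ge cxy/n$.

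Apply the right side of (A.2) to the competitor and the left side to the minimizer. The minimizer then satisfies

$$
J+xy/n\le C(d_0^2/u+s).
$$

This proves the first inequality. Lemma 5, applied on the side of dimension $u$, gives

$$
d/2\le C(uh+\sqrt{uJ})\le C(uh+d_0+\sqrt{us}).
$$

The second inequality follows because $2\sqrt{us}\le uh+s/h$. □

### D.3 Proof for Theorem 2

*Part 1.* Apply Lemma 6 with $d_0=0$ and $h=\max(\sqrt{p/n},d/p)$. Here $h\ge h_0$, since $h^3\ge(p/n)(1/p)$. A marginal estimator has $xy\ge up/K$. If its error is below $s/4$, then (D.1) gives $u\le Cns/p$ and

$$
d\le Cs(nh/p+1/h)\le Csnh/p.
$$

Thus $s\ge c\,dp/(nh)=cR_M(d)$. This is impossible if the constant in the theorem is small enough.

*Part 3.* We prove it for the best member of any list of at most $pr$ estimators. Let $\mathcal E$ be the event that some member has error below $s/4$. Let $\mathbb P$ be the joint law of the orientation and the data. Let $\mathbb Q$ have the same law of the orientation, with independent data drawn from $N(0,\Sigma_X\oplus\Sigma_Y)$.

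For a fixed matrix $A$, the inequality $\|A-\beta\|_F^2<s/4$ implies $A\ne0$ and

$$
\sum_{k\le d}b_k^TAc_k\ge\sqrt d\,\|A\|_F/2.
$$

Given the $c_k$, the left side is a mean-zero, $\|A\|_F$-Lipschitz function of $B$. Since $d<p$, the matrix $B$ is distributed as $d$ columns of a Haar matrix in $SO(p)$. By (F2),

$$
\mathbb Q(\mathcal E)\le pr\,e^{-cdp}\le e^{-cdp/2}.
$$

The Kullback–Leibler divergence of $\mathbb P$ from $\mathbb Q$ is $(n/2)\,\mathrm E\sum_k\psi(\rho_k)\le Cns$. The data processing inequality for the indicator of $\mathcal E$, as in Fano's lemma, gives

$$
\mathbb P(\mathcal E)\le\frac{Cns+\log2}{cdp/2}.
$$

This is at most $1/4$ when $s$ is a sufficiently small multiple of $dp/n$ and $C_0$ is large.

*Part 2.* If $p^3\ge dn^2$, then $R_S(d)\le2dp/n$, and the list version of part 3 applies. Otherwise apply Lemma 6 with $d_0=0$ and $h=\max\{(d/n)^{1/3},d/p\}\ge h_0$. An error below $s/4$ would give $u\le C\sqrt{ns}$ and $d\le C(h\sqrt{ns}+s/h)$. Hence

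$$
s\ge c\min\Big(\frac{d^2}{nh^2},\,dh\Big)=c\min\Big\{\Big(\frac{d^4}{n}\Big)^{1/3},\frac{p^2}{n}\Big\}\ge\frac c2R_S(d).
$$

Again this is impossible if the constant in the theorem is small enough. □

### D.4 Proof for Theorem 3

Constants may now depend on $\alpha$. Let $\delta=p/n$. The assumption $p\ge n^{3/4}$ says that $p\delta^3\ge1$. We have $T_d\le Cd^{1-2\alpha}$.

For $d=\lceil\delta^{-1/(2\alpha)}\rceil$ we have $d\le2/\delta\le2p^3/n^2$. So $d<\min(p,r)$ for small $\delta$, and $T_d+R_S(d)\le C\delta^\gamma$. For $d_0=\lceil\delta^{-1/(4\alpha)}\rceil$ we have $T_{d_0}+R_M(d_0)\le C\delta^{\gamma/2}$. Corollary 1 gives both upper bounds.

For the lower bound, apply Lemma 6 with this $d_0$, with $h=\sqrt\delta$, and with $d=md_0$ for a fixed integer $m\ge1/c_1$ chosen below. Here $s\le Cd_0^{1-2\alpha}\le Cd_0\sqrt\delta$. The hypotheses hold for small $\delta$, because $d/p\le2m\delta^2$, $s\le C$ and $p^2/n\ge\delta^{-2}$.

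Suppose a marginal estimator has error below $da_d^2/4$. The first inequality in (D.1) gives

$$
u\delta\le C(d_0^2/u+d_0\sqrt\delta),
$$

so $u\le Cd_0/\sqrt\delta$. The second then gives $md_0\le C'd_0$, where $C'$ does not depend on $m$. Choosing $m>C'$ gives a contradiction. Thus, with probability at least $3/4$,

$$
\min(e_X,e_Y)\ge da_d^2/4\ge c\delta^{\gamma/2}.
$$

Intersecting with the two events from Corollary 1 completes the proof. □

## E Proofs for Propositions 1 and 2

### E.1 Validation

Condition on the training sample. Let $\mathbb X_*$ and $\mathbb E_*$ be the predictor and error matrices of the validation sample. For a candidate with $D=\widehat\beta-\beta$, its mean validation loss minus that of $\beta$ is

$$
\|\mathbb X_*D\|_F^2/n-2\operatorname{tr}(\mathbb E_*^T\mathbb X_*D)/n.
$$

On the event in (F3), the first term lies between $c\|D\|_F^2$ and $C\|D\|_F^2$. Given $\mathbb X_*$, the second is centered normal with variance at most $C\|D\|_F^2/n$. There are at most $pr$ candidates. So with probability at least $1-Ce^{-cp}$, the second term is at most $C\sqrt{p/n}\,\|D\|_F$ in absolute value for all of them.

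The loss difference then lies between $c\|D\|_F^2-Cp/n$ and $C\|D\|_F^2+Cp/n$. Comparing the selected candidate with the best one proves Proposition 1. □

### E.2 BIC

Constants may now depend on $d$ and $a_1$. Work on the events of Section C.1 with $\tau=p$. Here $h_0=n^{-1/3}$ and $p^2\le n$, so $V\le C(xy/n+n^{-1/3})$ for all $x,y$.

Compare the selected pair with the competitor from Lemma 2 having both dimensions $\lceil u_n\rceil$. By (A.2) and Lemma 4,

$$
J+\Delta+\frac{xy\log n}{n}\le\frac C{u_n}+Cg\le\frac C{u_n}+\frac{Cxy}{n}+\frac J2.
$$

For large $n$ it follows that $xy\le Cu_n^2$ and $J+\Delta+g\le C/u_n$. By (C.1), the error is at most $C/u_n$.

Now (D.2) gives $\|P_LB\|_F^2>3d/4$ for large $n$. Apply Lemma 5 with $h=\max(h_0,d/p)\le C/u_n$. Except with probability $\epsilon$,

$$
1\le C_\epsilon\{x/u_n+\sqrt{x/u_n}\},
$$

so $x\ge c_\epsilon u_n$. The same argument gives $y\ge c_\epsilon u_n$. Together with $xy\le Cu_n^2$, this proves Proposition 2. □
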